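# Polynomially Many Witnesses for Risk–Cost Planning under Dynamics of Bounded Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many state distributions a witness-based planner must keep in order to approximate a risk–cost Pareto front. We consider finitely many actions and plans that may branch on a finite signal, a setting that includes finite-horizon partially observed Markov decision processes. We assume that each action, viewed as a channel from the current state to the next, has capacity at most $C$ nats. No mixing, observability or smoothness is required. We prove that the conditional law of the state lies, in expectation, within $\eta$ of a space of dimension $\lfloor e^C\rfloor$, determined by the time and the last $O_C(\log(1/\eta))$ actions and signals. This dimension is optimal. For fixed $C$ and fixed numbers of actions and signals, polynomially many witnesses therefore suffice. For explicit finite models with any number of states, this gives a fully polynomial additive approximation scheme for the whole front. Under the Exponential Time Hypothesis, the degree of the polynomial cannot be $o(e^C)$.

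## I. Introduction

This paper studies the size of the search graph in multi-objective planning for stochastic systems. Stable Sparse RRT (SST) [2] keeps its graph small by merging nodes that lie near a common *witness*. The idea has been extended to distributions [3] and to several objectives [4]. Vielmetti, Cherenson and Panagou [1] do both in SMO-SST, which approximates the risk–cost front of feedback-policy sequences in a reactive hybrid environment.

The analysis in [1] bounds the number of witnesses by covering the space of *all* laws on the state space. For $n$ continuous coordinates and witness radius $\delta$, such a cover has at least $\exp(c\delta^{-n})$ elements. We ask how many laws the planner really needs to distinguish. Since the environment reacts, we also let the choice of the next policy depend on an observed signal, such as the mode of an adversary. Nodes then carry conditional laws, and the problem contains the partially observed Markov decision process (POMDP).

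Finite-horizon POMDPs are PSPACE-hard [5], and a grid on the belief simplex is exponential in the number of states. Hsu, Lee and Rong [6] plan in time polynomial in the covering number of the reachable beliefs, but that number can itself be exponential. A polynomial algorithm is known when observations are deterministic and each is compatible with boundedly many states [7].

Other guarantees rely on recent history nearly determining the belief. This holds under mixing or filter stability [8], [9]. Observability [10] and decodability [11] give quasi-polynomial planning algorithms. Such conditions can fail because of a single persistent hidden bit, and the model of [1] has natural examples: the safety-failure flag and an adversary's terminal mode.

We instead bound how much information survives one step, and allow that information to survive forever. We know of no earlier polynomial guarantee under this condition, or under the stronger condition that transition densities are bounded above. Our contributions are as follows.

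1. **Structure:** If every action has capacity at most $C$, the conditional law forgets all but $\lfloor e^C\rfloor$ dimensions of its past, exponentially fast in expectation. The dimension is optimal for every $C$ (Theorem 1).
2. **Algorithm and analysis:** With $A$ actions, $Z$ signals and horizon $H$, we approximate the front to additive error $\varepsilon$. For fixed $C,A,Z$, the number of witnesses is polynomial in $H/\varepsilon$, with degree $O(e^C+(C+1)\log(AZ))$ (Theorem 2).
3. **Lower bounds:** Covering all reachable conditional laws can take exponentially many witnesses at any positive capacity (Proposition 1). Under the Exponential Time Hypothesis (ETH), the term $e^C$ in the degree is necessary, and the term $\log A$ is nearly necessary (Theorem 3).

The proof bounds dimension by contraction of volumes, an idea from the theory of attractors [12]. Two-dimensional volumes have been used to prove filter stability [13]. The main new step is a Fano-type inequality that contracts volumes in every dimension above $e^C$, together with a concavity argument that preserves this contraction under observation.

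*Organization:* Sections II and III give the model and the problem. Section IV describes the planner, Section V analyzes it, Section VI proves the lower bounds, and Section VII concludes.

## II. System Model

*Notation:* Logarithms are natural. For a signed measure, $\|\cdot\|$ is the total variation norm, which is the $\ell_1$ norm on a finite space, and $\operatorname{dist}$ is distance in this norm. For a vector, $|\cdot|$ is the Euclidean norm. Kernels act on measures from the right. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(p\|q)$ for its value on two Bernoulli laws. Unless stated otherwise, constants in $O(\cdot)$ are absolute.

The state lies in a standard Borel space $E$ and has initial law $P_{\rm init}$. At step $t\in\{1,\dots,H\}$ the planner selects one of $A$ actions, say $a$, and the state moves by a Markov kernel $K_{t,a}$. The space is partitioned into measurable sets $E_1,\dots,E_Z$. After each step the planner receives the *signal* $z$ for which the state lies in $E_z$.

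In the model of [1], $E$ is the joint ego–environment space augmented by the failure flag $b\in\{0,1\}$. An action is a pair of a feedback policy and a duration, and we take the policy library to be finite. The policy may use the full state while it runs. Only the choice of the next pair is restricted to the signals. A POMDP is obtained by appending its observation to its state.

**Assumption 1 (Bounded Capacity).** For every $t,a$ there is a probability measure $\mu_{t,a}$ such that
$$
\mathrm{KL}\big(K_{t,a}(s,\cdot)\,\|\,\mu_{t,a}\big)\le C\qquad\text{for all }s\in E. \tag{1}
$$

The least such constant for a kernel is its Shannon capacity [16], although we use only (1). If transition densities with respect to some probability measure are at most $M$, then $C=\log M$ is admissible. Appending the failure flag adds at most $\log2$. By data processing, running a policy for further steps or appending a noisy reading of the new state adds nothing. A continuous coordinate that is copied without noise violates the assumption.

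### A. Contingency Plans

**Definition 1 (Plan).** A *word* is a finite sequence of action–signal pairs. A *plan* $\sigma$ assigns to each word either an action or the decision to stop, and stops by time $H$.

Plans are deterministic. For $Z=1$ they are the policy sequences of [1].

Let $\chi_z$ denote restriction of a measure to $E_z$. For a word $w=((a_1,z_1),\dots,(a_L,z_L))$ read from time $t$, put
$$
T_w=K_{t+1,a_1}\chi_{z_1}\cdots K_{t+L,a_L}\chi_{z_L}.
$$
We suppress $t$ and always assume $t+L\le H$. An *$L$-step strategy* assigns an action to every word of length less than $L$. Let $\Omega(\sigma)$ be the set of words of length $L$ consistent with such a strategy $\sigma$.

Starting from a law $P$, the word $w\in\Omega(\sigma)$ has probability $\|PT_w\|$. If this is positive, the resulting conditional law is $P_w=PT_w/\|PT_w\|$. Induction on $L$ gives, for every signed measure $x$,
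$$
\sum_{w\in\Omega(\sigma)}\|xT_w\|\le\|x\|,\qquad\text{with equality if }x\ge0. \tag{2}
$$

## III. Problem Formulation

Taking action $a$ from state $s$ at step $t$ costs $g_{t,a}(s)\ge0$. Stopping at time $t$ costs $g_t^{\rm stop}(s)\ge0$. Costs are measurable and scaled so that
$$
\sum_t\max_a\sup_s g_{t,a}(s)+\max_t\sup_s g^{\rm stop}_t(s)\le1.
$$

**Definition 2 (Risk–Cost Objective).** For a plan $\sigma$ started from a law $P$, let $J(P,\sigma)\in[0,1]^2$ consist of the probability that $b=1$ when the plan stops and the expected total cost.

Each component is the integral against $P$ of a function with values in $[0,1]$. Hence
$$
|J(P,\sigma)-J(P',\sigma)|_\infty\le\min\{1,\|P-P'\|\}. \tag{3}
$$

**Definition 3 (Approximate Front).** A finite list of plans is an *$\varepsilon$-front* if, for every plan $\sigma$, it contains a plan $\sigma'$ with $J(P_{\rm init},\sigma')\le J(P_{\rm init},\sigma)+(\varepsilon,\varepsilon)$ componentwise.

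Our goal is to compute an $\varepsilon$-front. This includes the non-convex parts of the Pareto front, which weighted sums miss.

## IV. Methods

### A. Preliminaries: SMO-SST

A node of SMO-SST stores the law produced by a policy sequence. It becomes the center of a new witness if its 1-Wasserstein distance from every center at the same depth exceeds $\delta$. Otherwise it competes with the representatives of the nearest witness. Centers at one depth are therefore $\delta$-separated. The ground metric of [1] has diameter at most 2, so they are also $\delta$-separated in $\|\cdot\|$.

### B. Extension to Contingency Plans

We make two changes to this rule. Nodes are merged only at the *checkpoints* $0,L,2L,\dots$ that lie below $H$. In addition, a conditional law may remain far from every witness, provided no strategy is likely to reach such a law.

**Definition 4 (Escape Probability).** Let $\mathcal W$ be a finite set of laws. A law *escapes* $\mathcal W$ if its distance from every member exceeds $\delta$. For a law $P$ and an $L$-step strategy $\sigma$, let $\operatorname{esc}(P,\sigma,\mathcal W)$ be the probability that $P_w$ escapes $\mathcal W$.

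A strategy that maximizes the escape probability is found by backward induction on the tree of words. Planning to leave a known set is an idea of Kearns and Singh [14].

### C. The Planner

**Algorithm 1.** The parameters are $\delta\in(0,1)$ and an integer $L\ge1$.

1. *Select witnesses.* Set $\mathcal W_0=\{P_{\rm init}\}$. For each pair of consecutive checkpoints $t,t+L$, start with $\mathcal W_{t+L}=\varnothing$. While some $P\in\mathcal W_t$ and some strategy $\sigma$ satisfy $\operatorname{esc}(P,\sigma,\mathcal W_{t+L})>\delta$, add to $\mathcal W_{t+L}$ every $P_w$ with $w\in\Omega(\sigma)$ of positive probability.
2. *Build the graph.* Below each witness, form the tree of its positive-probability words, up to the next checkpoint or time $H$. Link each leaf at a checkpoint to a nearest witness there.
3. *Compute lists backward.* Each node receives a list of plans with estimated objective vectors.
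   - A linked leaf copies the list of its witness.
   - Every other node includes the plan that stops, with its exact value.
   - Before time $H$, such a node also treats each action $a$ as follows. Start from the single vector $(0,\text{expected cost of }a)$. For each signal of positive probability in turn, form all sums of a current vector and a probability-weighted entry of that child's list. After each signal, keep one vector in each occupied grid square of side $\delta/Z$.
4. Return the list at the root.

Entries store pointers to the entries used to form them, so each plan is a finite-state controller. It stops if it receives a signal that has probability zero at its current node. The grid thinning is the standard device for approximate Pareto sets [15].

## V. Analysis

The analysis has three stages. We first show that bounded capacity contracts volumes. We then deduce that conditional laws concentrate near spaces of bounded dimension. Finally, we count the witnesses and bound the error. Assumption 1 is in force throughout.

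### A. Contraction of Volumes

Fix an integer $d\ge\lfloor e^C\rfloor$ and put
$$
r=d+1,\qquad \theta=\max\{q\in[0,1]:\mathrm{kl}(q\,\|\,1/r)\le C\}. \tag{4}
$$
Since $\mathrm{kl}(1\|1/r)=\log r>C$, we have $\theta<1$.

Let $K$ be one of the kernels and $\nu$ a finite positive measure. For $h\in L^2(\nu)$, let $Bh$ be the density of $(h\nu)K$ with respect to $\nu K$. If $\nu$ is a probability, $s\sim\nu$ and $s'\sim K(s,\cdot)$, then $Bh(s')=\mathbb E[h(s)\mid s']$. We apply $B$ to vectors coordinatewise.

**Lemma 1 (Volume Contraction).** For every $h\in L^2(\nu;\mathbb R^r)$,
$$
\det\int (Bh)(Bh)^\top\,d(\nu K)\;\le\;\theta^r\det\int hh^\top d\nu .
$$

*Proof.* By scaling, assume that $\nu$ is a probability. If the coordinates of $h$ are linearly dependent, both sides vanish. Otherwise, an invertible linear change of $h$ multiplies both sides by the same factor, so assume $\int hh^\top d\nu=I$.

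Then $\nu^*=|h|^2\nu/r$ is a probability. Let $n(s')$ be the unit vector in the direction of $Bh(s')$, or a fixed unit vector where $Bh$ vanishes. Define the test
$$
\psi(s,s')=\frac{\langle h(s),n(s')\rangle^2}{|h(s)|^2}\in[0,1],
$$
with $\psi=0$ where $h=0$. Let $\mu$ be the measure in (1). Because $\int hh^\top d\nu=I$, the mean of $\psi$ under $\nu^*\otimes\mu$ is exactly $1/r$. By conditional Jensen, its mean under $\nu^*(ds)K(s,ds')$ is
$$
q=\frac1r\iint\langle h(s),n(s')\rangle^2\,\nu(ds)K(s,ds')\;\ge\;\frac1r\int|Bh|^2\,d(\nu K).
$$

By (1), the second joint law has relative entropy at most $C$ with respect to the first. Data processing gives $\mathrm{kl}(q\|1/r)\le C$, so $q\le\theta$. The Gram matrix of $Bh$ therefore has trace at most $r\theta$. The arithmetic–geometric mean inequality bounds its determinant by $\theta^r$. ∎

Conditioning on one signal can enlarge a volume. To control the average over signals, we use a concave function of the Gram matrix. For a positive semidefinite matrix $G$ of order at least $r$, let $e_r(G)$ be the sum of its principal $r\times r$ minors, and put $\Phi(G)=e_r(G)^{1/r}$.

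Since $e_r(G)$ is the $r$th elementary symmetric function of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we have
$$
\lambda_r(G)\le\Phi(G)\le\operatorname{tr}G. \tag{5}
$$
The Marcus–Lopes inequality [17] states that, for positive semidefinite $G$ and $G'$,
$$
\Phi(G)+\Phi(G')\le\Phi(G+G'). \tag{6}
$$

**Lemma 2 (Reduction to $d$ Dimensions).** Let $X$ be a linear space of signed measures of dimension at most $R$. There are spaces $V_w$ of dimension at most $d$, indexed by the words of length $L$, such that for every $x\in X$ and every $L$-step strategy $\sigma$,
$$
\sum_{w\in\Omega(\sigma)}\operatorname{dist}(xT_w,V_w)\le R^{3/2}\theta^{L/2}\|x\|.
$$

*Proof.* If $\dim X\le d$, take $V_w=XT_w$. Otherwise we may assume $\dim X=R\ge r$. By Auerbach's lemma, $X$ has a basis of unit vectors $x_1,\dots,x_R$ such that $x=\sum c_ix_i$ implies $|c_i|\le\|x\|$. Let $\nu$ be the average of the variation measures of the $x_i$. It is a probability.

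For a word $w$ of any length, let $\nu_w=\nu T_w$. Let $h_w$ be the vector of densities of the $x_iT_w$ with respect to $\nu_w$, and put
$$
G_w=\int h_wh_w^\top\,d\nu_w .
$$
The absolute values of the coordinates of $h_\varnothing$ sum to $R$, so $\operatorname{tr}G_\varnothing\le R^2$.

Fix $w$ and a next action $a$, with kernel $K$. Let $G^+$ be the Gram matrix of $Bh_w$ under $\nu_wK$. Applying Lemma 1 to each principal minor gives $\Phi(G^+)\le\theta\Phi(G_w)$. The sets $E_z$ partition $E$, so $G^+=\sum_zG_{w(a,z)}$. By (6),
$$
\sum_z\Phi(G_{w(a,z)})\le\theta\,\Phi(G_w).
$$
This holds for every action. Induction and (5) give, for every strategy,
$$
\sum_{w\in\Omega(\sigma)}\lambda_r(G_w)\le\theta^LR^2. \tag{7}
$$

Let $V_w$ consist of the measures $\sum c_ix_iT_w$ with $c$ in the span of the top $d$ eigenvectors of $G_w$. Given $x=\sum c_ix_i$, let $c^\perp$ be the component of $c$ orthogonal to that span. Then
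$$
\operatorname{dist}(xT_w,V_w)\le\int|\langle c^\perp,h_w\rangle|\,d\nu_w\le|c|\sqrt{\lambda_r(G_w)\,\|\nu_w\|}.
$$
Sum over $w$ using Cauchy–Schwarz, (2) and (7), and note that $|c|\le\sqrt R\,\|x\|$. ∎

The number of steps needed is only logarithmic in $R$. It therefore suffices to first reduce the set of all laws to polynomially many dimensions.

### B. Dimension of the Conditional Laws

**Lemma 3 (Initial Reduction).** For $\eta\in(0,1)$ there are integers $L_1=O(\log(2/\eta))$ and $R$, with $\log R=O(C+\log(2/\eta))$, for which the following holds. There are spaces $X_w$ of dimension at most $R$, indexed by the words of length $L_1$, such that for every law $P$ and every $L_1$-step strategy $\sigma$,
$$
\sum_{w\in\Omega(\sigma)}\operatorname{dist}(PT_w,X_w)\le\eta .
$$

*Proof.* We use a Doeblin-type splitting. Put $M=e^{2C+2}$. By (1), each kernel has a jointly measurable density $k(s,s')$ with respect to its measure $\mu$. Write $K=D+U$, where $D$ has density $k\mathbf 1_{k\le M}$. Since $u\log(1/u)\le1/e$,
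$$
\int k\log_+k\,d\mu\le C+1/e .
$$
Markov's inequality gives $U(s,E)\le1/2$ for every $s$.

Expand each factor of $T_w$ in this way. There are $L_1+1$ patterns with fewer than two factors $D$. Their total mass, summed over $\Omega(\sigma)$, is at most $(L_1+1)2^{1-L_1}$. Choose $L_1$ to make this at most $\eta/2$.

Group the remaining terms by the positions $i<j$ of their first two factors $D$. Subscripts now refer to positions in the word. The group $(i,j)$ equals
$$
x\,D_j\chi_{z_j}\prod_{l>j}K_l\chi_{z_l},\qquad
x=P\Big(\prod_{l<i}U_l\chi_{z_l}\Big)D_i\chi_{z_i}\prod_{i<l<j}U_l\chi_{z_l}.
$$
Define
$$
p=\Big\|P\prod_{l<i}K_l\chi_{z_l}\Big\|,\qquad \nu=\mu_i\chi_{z_i}\prod_{i<l<j}K_l\chi_{z_l}.
$$
Then $0\le x\le Mp\,\nu$, and $\nu$ depends on neither $P$ nor $\sigma$. Applying (2) twice shows that $p\|\nu\|$ sums to 1 over the prefixes of length $j-1$ consistent with $\sigma$.

Consider the operator from $L^2(\nu)$ to $L^2(\mu_j)$ that sends $h$ to the density of $(h\nu)D_j$. Its integral kernel is at most $M$ and has row integrals at most 1. Its squared Hilbert–Schmidt norm is thus at most $M\|\nu\|$. For any integer $R_0\ge1$, truncating its singular value decomposition at rank $R_0$ leaves an error of operator norm at most $(M\|\nu\|/R_0)^{1/2}$.

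Let $F$ be the range of the truncation, viewed as a space of measures. The density of $x$ has norm at most $Mp\|\nu\|^{1/2}$ in $L^2(\nu)$. Hence
$$
\operatorname{dist}(xD_j,F)\le M^{3/2}R_0^{-1/2}\,p\|\nu\|.
$$

Let $X_w$ be the sum over $i<j$ of the spaces $F\chi_{z_j}\prod_{l>j}K_l\chi_{z_l}$. Its dimension is at most $R=L_1^2R_0$. By (2), the factors after $D_j$ do not increase the summed error. The groups therefore contribute at most $L_1^2M^{3/2}R_0^{-1/2}$ in total. Taking $R_0=\lceil4L_1^4M^3/\eta^2\rceil$ makes this at most $\eta/2$. ∎

**Theorem 1 (Effective Dimension).** There is an absolute constant $c_0$ with the following property. Let $d\ge\lfloor e^C\rfloor$, let $\theta$ be given by (4), let $\eta\in(0,1)$, and suppose
$$
L\ge c_0\,\frac{C+\log(2/\eta)}{1-\theta}.
$$
For each starting time there are spaces $V_w$ of dimension at most $d$, indexed by the words of length $L$, such that
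$$
\mathbb E\operatorname{dist}(P_w,V_w)\le\eta \tag{8}
$$
for every starting law $P$ and every $L$-step strategy. For every $C$, the conclusion fails in general if $d<\lfloor e^C\rfloor$, however large $L$ is.

*Proof.* The expectation in (8) equals $\sum_{w\in\Omega(\sigma)}\operatorname{dist}(PT_w,V_w)$. Apply Lemma 3 with error $\eta/2$, and split $w=w'w''$ with $w'$ of length $L_1$. Define $V_w$ by applying Lemma 2 to $X_{w'}$ over the remaining $L-L_1$ steps.

Given $P$ and $\sigma$, choose $x_{w'}\in X_{w'}$ with $\sum_{w'}\|PT_{w'}-x_{w'}\|\le\eta/2$. Then $\sum_{w'}\|x_{w'}\|\le2$. By (2) and Lemma 2, the expectation is at most
$$
\eta/2+2R^{3/2}\theta^{(L-L_1)/2}.
$$
Since $\log(1/\theta)\ge1-\theta$, this is at most $\eta$ when $c_0$ is large enough.

For the last claim, take $A=Z=1$ and the identity kernel on $m=\lfloor e^C\rfloor$ states. It satisfies (1) with $\mu$ uniform. A proper subspace of $\mathbb R^m$ is annihilated by a vector of supremum norm 1. Some point mass is therefore at distance at least 1 from it. ∎

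Thus the conditional law is nearly determined by a short window of history and $\lfloor e^C\rfloor$ coefficients. Below one bit of capacity the dimension is one, which is filter stability of the kind proved in [8]. At larger capacities the coefficients hold what the system never forgets.

From now on we take $d=\lfloor e^{C+1}\rfloor$, which makes the rate explicit. The inequality $\mathrm{kl}(q\|1/r)\ge q\log r-\log2$ gives
$$
1-\theta\ge\frac{1-\log 2}{C+1}\ge\frac1{4(C+1)}. \tag{9}
$$

We also need a packing bound. Suppose $\delta<1$ and some laws are pairwise more than $\delta$ apart, each within $\delta/4$ of one space of dimension $d$. Their nearest points in that space are more than $\delta/2$ apart and have norm at most $1+\delta/4$. Comparing volumes, their number is at most
$$
(2+4/\delta)^d\le(6/\delta)^d. \tag{10}
$$

**Corollary 1 (Witnesses of SMO-SST).** Run SMO-SST with exact propagation, radius $\delta<1$, and $A$ policy–duration pairs satisfying Assumption 1. At every depth it creates at most
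$$
A^{O((C+1)(C+\log(2/\delta)))}\,(6/\delta)^{e^{C+1}}
$$
witnesses, whatever the horizon and the number of iterations.

*Proof.* Apply Theorem 1 with $Z=1$ and $\eta=\delta/4$, using (9) to choose $L$. At a depth below $L$ there are at most $A^L$ laws. At any other depth, each law is within $\delta/4$ of the space indexed by its last $L$ actions. Apply (10) to each of these $A^L$ spaces. ∎

### C. Witness Count and Near-Optimality

With signals, (8) holds only on average. The escape test of Algorithm 1 needs no more than this.

**Lemma 4 (Polynomial Search Graph).** Let $L=\lceil4c_0(C+1)(C+\log(8/\delta^2))\rceil$. Algorithm 1 creates at most
$$
N=(AZ^2)^L(6/\delta)^d
$$
witnesses at each checkpoint.

*Proof.* By (9), Theorem 1 applies with $\eta=\delta^2/4$. Consider one pass of the loop in step 1, with pair $(P,\sigma)$. By Markov's inequality, $\operatorname{dist}(P_w,V_w)>\delta/4$ has probability at most $\delta$. The escape probability exceeds $\delta$. Hence some escaping law $P_w$ of positive probability lies within $\delta/4$ of $V_w$. Mark one such law.

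The marked law becomes a witness, so laws marked in different passes are more than $\delta$ apart. By (10), each word accounts for at most $(6/\delta)^d$ passes. There are $(AZ)^L$ words, and each pass adds at most $Z^L$ witnesses. ∎

**Lemma 5 (Approximation Error).** Algorithm 1 returns a $5H\delta$-front.

*Proof.* Run any plan from a witness until the next checkpoint. Extend it arbitrarily to a strategy wherever it stops. The loop in step 1 has ended, so the plan reaches an escaping leaf with probability at most $\delta$. By (3), replacing the law at each leaf by its linked witness changes the objective by at most $2\delta$ in each coordinate. This holds for any choice of continuations.

The estimate of a listed plan is exact except for these replacements. By backward induction over checkpoints, every estimate at the root is within $2H\delta$ of the true value of its plan.

Now take an arbitrary plan. We claim that at a witness at time $t$, its value is within $3(H-t)\delta$ of some listed estimate. Apply the claim inductively to its continuations at the linked witnesses. The links add at most $2\delta$. At each level of the tree, errors of the children are averaged, and at most $Z$ thinning operations add $\delta/Z$ each. A block of $L$ steps therefore adds at most $(L+2)\delta\le3L\delta$. The final block has only thinning errors, so the claim follows.

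Adding the two bounds at the root gives $5H\delta$. ∎

**Theorem 2 (Approximation Scheme).** Let $\varepsilon\in(0,1)$, and suppose a constant $C$ satisfying Assumption 1 is given. Take $\delta=\varepsilon/(5H)$ and $L$ as in Lemma 4. Algorithm 1 returns an $\varepsilon$-front and creates at most
$$
N\le(AZ)^{O((C+1)^2)}\,(2H/\varepsilon)^{O(e^C+(C+1)\log(AZ))}
$$
witnesses per checkpoint. It performs $N^{O(1)}$ updates of laws, integrations, distance evaluations and arithmetic operations.

If the model is finite and given by rational tables of total length $I$, the running time is $(IN)^{O(1)}$. For fixed $C,A,Z$, this is polynomial in $I$, $H$ and $1/\varepsilon$.

*Proof.* Lemmas 4 and 5 give the accuracy and the count. The graph has at most $HN(L+1)(AZ)^L$ nodes. Each pass of step 1 inspects one layer of trees and compares their leaves with at most $N$ witnesses. Each list has at most $1+A(Z/\delta+1)^2$ entries. All these quantities are polynomial in $N$.

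For rational input, every law in the graph is a normalized product of the initial vector and at most $H$ input matrices. Its branch probabilities and expected costs thus have polynomial bit length. Each escape probability and each estimate is a polynomial of degree at most $H+1$, with integer coefficients, in these $N^{O(1)}$ numbers, and lies in $[0,1]$. A common denominator has length $(IN)^{O(1)}$, so exact arithmetic suffices. ∎

With risk identically zero, Theorem 2 is an additive approximation scheme for ordinary finite-horizon POMDPs whose transitions have bounded capacity. The observation probabilities are unrestricted.

A continuous model can often be reduced to a table. Suppose $E$ has a finite partition such that, on each cell, the signal and $b$ are constant, the kernels vary by at most $\varepsilon/H$ in norm, and each cost varies by at most $\varepsilon/(H+1)$. Replace each cell by one representative state. Data processing preserves (1), and coupling the two sequences of cells shows that every objective changes by at most $2\varepsilon$. On a bounded domain of fixed dimension, Lipschitz costs and kernels that are Lipschitz in total variation require only polynomially many cells.

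## VI. Lower Bounds

We first show that unlikely branches must be left uncovered. In particular, Theorem 2 does not follow from a bound on the covering number of all reachable beliefs.

**Proposition 1 (Rare Branches).** For every $C\in(0,1]$ and $H\ge2$ there is a model satisfying Assumption 1, with $A=Z=2$ and $2H+1$ states, that has $2^{\Omega(H)}$ reachable conditional laws at mutual distance at least $1/2$.

*Proof.* The states are $\{1,\dots,H\}\times\{0,1\}$ and an absorbing state $\bot$. The signal reports whether the state is $\bot$. Start uniformly on the states $(i,0)$. At step $t$, the action $a_t\in\{0,1\}$ overwrites the second coordinate if $i=t$. The state then survives with probability $q=C/(2\log(2H))$ and otherwise moves to $\bot$.

Let $\mu$ put mass $1-q$ on $\bot$ and spread the rest uniformly. The divergence in (1) is either $q\log(2H)$ or $-\log(1-q)$, and both are at most $C$.

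Given survival, the final law is uniform on $\{(i,a_i):i\le H\}$. The distance between two such laws is twice the relative Hamming distance of the action sequences. A binary code of relative distance $1/4$ and size $2^{\Omega(H)}$ completes the proof. ∎

We next bound the degree from below, for any algorithm. We use two consequences of ETH. First, $k$-Clique on $n$ vertices has no algorithm running in time $f(k)n^{o(k)}$ for computable $f$ [18]. Second, 3-SAT with $n$ variables and $O(n)$ clauses has no algorithm running in time $2^{o(n)}$ [19]. The first reduction below encodes choices by points in convex position, as is common in geometric hardness proofs [20]. The second trades survival probability for hardness, in the spirit of [10].

**Theorem 3 (Degree of the Polynomial).** Assume ETH, and consider computing an $\varepsilon$-front for finite models with time-dependent kernels and input length $I$.

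(a) For $A=2$ and $Z=1$, no algorithm runs in time $f(C)(I/\varepsilon)^{o(e^C)}$ with $f$ computable.

(b) For $C=1$, $Z=1$ and any $\gamma\in(0,1)$, no algorithm runs in time $(I/\varepsilon)^{O((\log A)^{1-\gamma})}$.

*Proof.* In both reductions the risk is zero and plans are action sequences, which can be evaluated exactly. An $\varepsilon$-front therefore determines the least cost to within $\varepsilon$.

(a) Take a simple graph on $\{1,\dots,n\}$ and $k\le n$. The states form $k$ registers $\{(i,l):l=0,1,2\}$ and one token with states *off* and *on*. Each of these $k+1$ components has mass $1/(k+1)$, and no transition leaves a component. Assumption 1 holds with $C=\log(3k+2)$.

Say that a register *holds* vertex $u$ if, within it, $l$ has the binomial law with parameters $2$ and $u/n$. For
$$
f_v(l)=\mathbf 1_{l=2}-lv/n+(v/n)^2\in[-1/4,1],
$$
the mean of $f_v$ in that register is $(u-v)^2/n^2$. Initially every register holds vertex 1 and the token is off.

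The first phase has one step for each pair $(i,u)$. Action 1 resamples register $i$ so that it holds $u$, and action 0 does nothing. Both are free.

The second phase treats each pair $i<j$ in turn, with one step for each ordered edge $(v,v')$. Action 1 charges $f_v$ on register $i$, charges $f_{v'}$ on register $j$, and turns the token on. Action 0 does nothing. A final step for the pair charges 1 if the token is off, and then turns it off.

Every step has nonnegative expected cost. The total is zero exactly when, for each pair, at least one edge is selected and every selected edge matches the vertices held. The optimum is therefore zero if there is a $k$-clique, and at least $1/((k+1)n^2)$ otherwise. The horizon is $H=O(k^2n^2)$.

Add 1 to every step cost, charge $4H$ for stopping early, and divide all costs by $6H$. The model now meets the conventions of Section III. Accuracy $\varepsilon=1/(18H(k+1)n^2)$ decides the instance. Since $I/\varepsilon=n^{O(1)}$ and $e^C=3k+2$, the stated running time contradicts [18].

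(b) Take a formula with $n$ variables and $m=O(n)$ clauses. Divide the variables into $H=\lceil\sqrt n\rceil$ groups of size at most $H$. At step $t$, one of $A=2^H$ actions assigns values to group $t$.

The state is a clause or an absorbing state $\bot$, and initially it is a uniformly random clause. If the action satisfies the clause, the state moves to $\bot$. Otherwise it stays with probability $q=1/\lceil2+\log m\rceil$ and moves to $\bot$ with probability $1-q$. With $\mu$ chosen as in Proposition 1, the divergences are $q\log m$ and $-\log(1-q)$. Both are at most 1.

Stopping early costs 1, as does ending at a clause. All other costs are zero. The optimum is zero for a satisfiable formula and at least $q^H/m$ otherwise. For $\varepsilon=q^H/(2m)$ we have $\log(I/\varepsilon)=O(\sqrt n\log\log n)$ and $\log A=O(\sqrt n)$. The stated running time would be $2^{o(n)}$, contradicting [19]. ∎

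## VII. Conclusion

When each action has capacity at most $C$, a short window of history confines the conditional law, on average, to the neighborhood of a space of dimension $\lfloor e^C\rfloor$. No smaller dimension suffices in general. For fixed capacity and fixed numbers of actions and signals, this gives a polynomial witness bound for SMO-SST and a polynomial approximation scheme for branching plans.

The result concerns complexity rather than practical speed, since $e^C$ is large when the noise is small relative to the workspace. Theorem 3 shows that, under ETH, this dependence cannot be removed in the worst case. The experiment in [1] uses a continuum of waypoints and adversaries that can keep their positions exactly, so it lies outside our assumptions as stated. It remains open whether the factor $C+1$ multiplying $\log(AZ)$ in the degree is needed.

## References

[1] T. M. Vielmetti, D. Cherenson, and D. Panagou, "Multi-objective kinodynamic planning in stochastic environments," arXiv:2607.19284, 2026.

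[2] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robotics Research*, vol. 35, 2016.

[3] Z. Littlefield, D. Klimenko, H. Kurniawati, and K. E. Bekris, "The importance of a suitable distance function in belief-space planning," *ISRR*, 2015.

[4] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian, "Multi-objective kinodynamic motion planning with asymptotic Pareto optimality," arXiv:2607.15508, 2026.

[5] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

[6] D. Hsu, W. S. Lee, and N. Rong, "What makes some POMDP problems easy to approximate?" *NIPS*, 2007.

[7] D. Burago, M. de Rougemont, and A. Slissenko, "On the complexity of partially observed Markov decision processes," *Theoret. Comput. Sci.*, vol. 157, 1996.

[8] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," *UAI*, 1998.

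[9] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, vol. 23, 2022.

[10] N. Golowich, A. Moitra, and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[11] O. Dobson, V. Jog, and C. H. M. Shiu, "Quasipolynomial-time planning for decodable POMDPs," arXiv:2611.09778, 2026.

[12] A. Douady and J. Oesterlé, "Dimension de Hausdorff des attracteurs," *C. R. Acad. Sci. Paris*, vol. 290, 1980.

[13] R. Atar and O. Zeitouni, "Lyapunov exponents for finite state nonlinear filtering," *SIAM J. Control Optim.*, vol. 35, 1997.

[14] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[15] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," *FOCS*, 2000.

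[16] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[17] M. Marcus and L. Lopes, "Inequalities for symmetric functions and Hermitian matrices," *Canad. J. Math.*, vol. 9, 1957.

[18] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. Syst. Sci.*, vol. 72, 2006.

[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[20] S. Cabello, P. Giannopoulos, C. Knauer, D. Marx, and G. Rote, "Geometric clustering: Fixed-parameter tractability and lower bounds with respect to the dimension," *ACM Trans. Algorithms*, vol. 7, 2011.
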